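\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}[1]{s^{(#1)}}
\newcommand{\rw}[1]{r^{(#1)}}
\newcommand{\res}[1]{b^{(#1)}}
\newcommand{\Attn}{\mathtt{Attn}}
\newcommand{\TF}{\mathtt{TF}}
\newcommand{\pad}{\mathtt{pad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Every Layer Shapes the Reward: A Short Proof that\\
Non-Linear Transformers Implement Kernel TD In Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in in-context reinforcement learning is how a network with fixed weights can evaluate a policy on a new task. He, Dong, Lin and Cheng proved that a transformer with two exponential attention heads per layer performs one step of kernel temporal difference (TD) learning in each layer. In this work, we give a simpler proof of their theorem, with the same architecture, weights and conclusion. On every input matrix, a layer of their transformer is a \textbf{potential-based reward shaping}. Potentials add when shapings are composed, and this addition is the TD update. The proof takes one substitution into the attention formula, with no auxiliary lemmas and no case distinctions. It also shows how to remove the constant offset from the original value estimate.
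\end{abstract}

\section{Introduction}
In-context reinforcement learning (RL) asks a model to adapt to a task by reading transitions from it, while its parameters stay fixed. One way to explain this ability is to exhibit weights whose forward pass runs a known RL algorithm. For policy evaluation, \citet[Theorem~4.1]{he2026} do so with a non-linear transformer whose $L$ layers reproduce $L$ iterations of kernel TD on every trajectory. This theorem underlies their account of generalization across domains.

Their proof has three stages. It first converts the TD update for values into a recursion for TD residuals. It then matches the two terms of that recursion to two heads, using one block-matrix lemma per head. Finally, an induction checks the state rows, the context residuals and the query entry separately.

In this work, we replace these stages by one observation. Adding $\gamma f(y)-f(x)$ to the reward of each transition $x\to y$ is called \emph{shaping} by the potential $f$. The matrix that the transformer must produce is its prompt, shaped by the current value estimate. Each layer shapes its input once more. The theorem follows because two shapings in succession amount to one, with the sum of the potentials.

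\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof of the full theorem.} We identify a layer as a shaping map and deduce the theorem by composing such maps. No earlier result is invoked (Section~\ref{sec:main}).
\item \textbf{Values without an offset.} The same argument shows that using the query as its own padding state gives the TD value exactly, up to the known factor $-(1-\gamma)$ (Section~\ref{sec:offset}).
\end{itemize}

\section{Related Works}
\textbf{In-context learning.} Linear attention can carry out gradient descent by storing residuals in the label coordinate of each token~\citep{vonoswald2023}. \citet{cheng2024} extend this to kernel regression. The reading of a non-linear head as a kernel expansion evaluated at its query is taken from their work. They also note that a query token and a context token with the same covariate receive the same updates, which anticipates our uniform treatment of the columns.

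\medskip\noindent
\textbf{In-context reinforcement learning.} \citet{wang2025} construct a linear transformer that runs batch TD on a prompt with one transition per column. The closest work to ours is that of \citet{he2026}: the theorem and the weights below are theirs, and theirs is the only earlier proof of this statement that we know. \citet{xie2026} prove a related result for softmax attention. They use a normalized TD update, two memory rows and a shift between columns, so their statement and architecture differ from those considered here.

\medskip\noindent
\textbf{Reward shaping.} Potential-based shaping is due to \citet{ng1999}. \citet{wiewiora2003} showed that shaping by a potential leads to the same updates as adding that potential to the initial values. Our proof applies his idea layer by layer: in effect, each layer restarts TD from zero on rewards that the earlier layers have shaped.

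\section{Settings}
\textbf{Reinforcement Learning.} A fixed policy produces a trajectory
\[
(\st0,\rw0,\dots,\st{n-1},\rw{n-1},\st n),\qquad \st i\in\R^d,\quad \rw i\in\R,
\]
where $n,d\ge1$. We fix a discount factor $\gamma$ and step sizes $\alpha_0,\dots,\alpha_{L-1}$. Nothing is assumed about how the trajectory is generated.

\medskip\noindent
\textbf{Transformer.} We use the architecture of \citet{he2026}. The columns $z_0,\dots,z_n$ of a matrix $Z\in\R^{(2d+1)\times(n+1)}$ are written as $z_i=(x_i,y_i,c_i)\in\R^d\times\R^d\times\R$. A head has weights $K,Q,V\in\R^{(2d+1)\times(2d+1)}$ and output
\[
\Attn_{K,Q,V}(Z)=VZ\,M\,\tilde h(KZ,QZ),\qquad M=\operatorname{diag}(1,\dots,1,0).
\]
A layer adds the outputs of its heads to $Z$. For weights $\theta$, we write $\TF^\theta_\ell(Z)$ for the result of the first $\ell$ layers.

\medskip\noindent
\textbf{Nonlinear Activation.} For a temperature $\delta>0$, the activation and the kernel are
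\[
[\tilde h(U,W)]_{j,i}=\exp(U_j^\top W_i/\delta),\qquad \kappa(x,y)=\exp(x^\top y/\delta),
\]
where $U_j$ and $W_i$ denote columns. Thus column $i$ of the output of a head is
\begin{equation}\label{e:head}
\sum_{j=0}^{n-1}\exp\!\big((Kz_j)^\top Qz_i/\delta\big)\,Vz_j .
\end{equation}

\section{The In-Context Kernel TD Update as Reward Shaping}

\paragraph{Kernel TD update.} The value estimates $v_k:\R^d\to\R$ are defined by $v_0=0$ and
\begin{equation}\label{e:td}
v_{k+1}=v_k+\alpha_k\sum_{j=0}^{n-1}\res j_k\,\kappa(\st j,\cdot),
\qquad
\res j_k=\rw j+\gamma v_k(\st{j+1})-v_k(\st j).
\end{equation}

\subsection{Main Theoretical Result}\label{sec:main}
Given a padding state $\st\pad\in\R^d$, the desired output of layer $\ell$ is
\begin{equation}\label{e:zl}
Z_\ell=
\begin{bmatrix}
\st0&\cdots&\st{n-1}&\st n\\
\st1&\cdots&\st n&\st\pad\\
\res0_\ell&\cdots&\res{n-1}_\ell&\gamma v_\ell(\st\pad)-v_\ell(\st n)
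\end{bmatrix}.
\end{equation}
The prompt is $Z_0$. Its last row is $(\rw0,\dots,\rw{n-1},0)$, since $v_0=0$.

\begin{theorem}[He, Dong, Lin and Cheng]\label{thm:main}
There are weights $\theta$ for an $L$-layer transformer with two heads per layer, not depending on the trajectory, such that for every trajectory
\[
\TF^\theta_\ell(Z_0)=Z_\ell,\qquad \ell=1,\dots,L .
\]
\end{theorem}

\paragraph{Discussion.} The last row of the output therefore carries the $\ell$-th TD iterate, in the residual form displayed in~\eqref{e:zl}. Every entry of that row is a reward plus $\gamma v_\ell(\text{next state})-v_\ell(\text{state})$. This includes the query entry, which belongs to a transition $\st n\to\st\pad$ with reward zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a function $f:\R^d\to\R$, let $S_f$ act on each column of a matrix by
\[
S_f:\ (x,y,c)\longmapsto\big(x,\;y,\;c+\gamma f(y)-f(x)\big).
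\]
Since $x$ and $y$ do not move, $S_{f'}S_f=S_{f+f'}$. For any matrix $Z$, put $g_Z=\sum_{j<n}c_j\,\kappa(x_j,\cdot)$. In this notation, the definitions~\eqref{e:zl} and~\eqref{e:td} read
\[
Z_k=S_{v_k}Z_0,\qquad v_{k+1}=v_k+\alpha_k\,g_{Z_k}.
\]

Give layer $k+1$ the two heads whose weights are the linear maps
\[
K(x,y,c)=(x,0,0),\qquad Q(x,y,c)=(u,0,0),\qquad V(x,y,c)=(0,0,ac),
\]
with $(u,a)=(x,-\alpha_k)$ for one head and $(u,a)=(y,\gamma\alpha_k)$ for the other. By~\eqref{e:head}, such a head adds to each column $(x,y,c)$ of $Z$ the vector
\[
\sum_{j<n}\kappa(x_j,u)\,(0,0,ac_j)=\big(0,0,a\,g_Z(u)\big).
\]
So the layer is the map $Z\mapsto S_{\alpha_kg_Z}Z$, and it sends $Z_k$ to
\[
S_{\alpha_kg_{Z_k}}S_{v_k}Z_0=S_{v_{k+1}}Z_0=Z_{k+1}.
\]
Applying this for $k=0,\dots,\ell-1$ proves the theorem.
\end{proof}

\subsection{Removing the Constant Offset}\label{sec:offset}
The bottom-right entry of~\eqref{e:zl} gives the query value only up to the offset $\gamma v_\ell(\st\pad)$. \citet{he2026} list this as a limitation and suggest changing the architecture. Changing one column of the prompt is enough.

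\begin{corollary}[Exact readout]
Let $\gamma\neq1$ and $q\in\R^d$, and let $Z_0'$ be $Z_0$ with its last column replaced by $(q,q,0)$. With the weights above, $v_\ell(q)$ is the bottom-right entry of $\TF_\ell^\theta(Z_0')$ divided by $\gamma-1$.
\end{corollary}

\begin{proof}
The function $g_Z$ does not involve the last column of $Z$, so the proof above gives $\TF_\ell^\theta(Z_0')=S_{v_\ell}Z_0'$. The bottom-right entry of this matrix is $\gamma v_\ell(q)-v_\ell(q)$.
\end{proof}

\section{Limitations}
\textbf{Scope of the theorem.} Like the original statement, Theorem~\ref{thm:main} identifies the forward pass with the TD iterates for a fixed kernel. It does not assert that these iterates converge or that training finds the weights.

\medskip\noindent
\textbf{Number of heads.} We have shortened the proof and kept the construction. One might hope to merge the two heads as well, since one head suffices for linear attention~\citep{wang2025}. In the present architecture this cannot be done.

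\begin{proposition}[Two heads are necessary]
If $\gamma>0$ and $\alpha_0\ne0$, no single-head layer maps $Z_0$ to $Z_1$ for every trajectory.
\end{proposition}

\begin{proof}
Suppose one does, and let $(p^\top,w^\top,a)$ be the last row of its $V$. Comparing the last entries of column $0$ gives
\[
\sum_{j<n}E_j\big(p^\top\st j+w^\top\st{j+1}+a\rw j\big)
=\alpha_0\sum_{j<n}\rw j\big(\gamma\kappa(\st j,\st1)-\kappa(\st j,\st0)\big),
\]
where the attention weights $E_j$ depend on the trajectory but are always positive. Taking $\st0=p$ and all other states and rewards zero gives $E_0\|p\|^2=0$, so $p=0$. Taking $\st n=w$ instead gives $w=0$. Now let $\rw0=1$ be the only nonzero reward, let $\st0$ be a unit vector, and let $\st1=t\,\st0$. Then $aE_0=\alpha_0(\gamma e^{t/\delta}-e^{1/\delta})$. The left side always has the sign of $a$, while the right side takes both signs as $t$ ranges over $\R$, a contradiction.
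\end{proof}

\section{Discussion}
Both our proof and that of \citet{he2026} verify the same weights directly. The saving comes from tracking a single function, the potential, in place of the entries of the output matrix. The residual recursion is never derived, because the TD update is used as it is defined. The two head lemmas are not needed, because both heads evaluate the one function $g_Z$. The query needs no separate case, because shaping acts on all columns alike.

The case $\ell=1$ of the theorem already says that the first layer shapes a prompt $Z_0$ by $\alpha_0g_{Z_0}$, so every proof must establish that much. Our argument passes from this one-layer fact to arbitrary depth using only $S_{f'}S_f=S_{f+f'}$.

\end{document}
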